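# Optimal Datasets Across Models: The Exact Price of Model-Agnostic Data Reweighting for Bayesian Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Data weights optimized for one large language model (LLM) can be very different from those optimized for another. Pan et al. (2024) conjectured that differences in pre-training rule out a small dataset that is optimal for all models. This paper answers the question for Bayes-optimal learners with arbitrary priors and pre-training, when all sources share one labeling rule with $K$ labels. The main theorem is a formula for the largest margin by which one Poisson-sampled data mixture can outperform another, under any symmetric loss. The formula is an upper bound at every sample size. For non-atomic input distributions it is attained as the size grows, and all lower bounds below refer to this limit. Three consequences follow. First, at equal size and unless all sources coincide, every choice of weights teaches nothing to some model that a single source teaches perfectly. Second, for a model-agnostic dataset that is $C$ times larger, we determine the minimax weights and the exact regret. If the target is a mixture of the sources, the cross-entropy regret against model-specific selection of individual examples is $(\log K)/C$. Third, for such targets and for models whose pre-training differs by at most $k$ nats, the cross-entropy regret against model-specific weights at size $n$ has order $\min\{1,k/n\}$, for every $C>1$ below an explicit threshold.

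## 1 Introduction

The choice of training data is one of the main levers in LLM fine-tuning. Recent methods make this choice by optimization, either over the weights of data sources (Xie et al., 2023a; Pan et al., 2024) or over individual examples (Mindermann et al., 2022; Xia et al., 2024). With source distributions $P_1,\dots,P_m$ and a budget of $n$ examples, the reweighting problem is

$$
\min_{q\in\Lambda}\ R_W(nP_q),\qquad P_q=\sum_{i=1}^m q_iP_i. \tag{1}
$$

Here $\Lambda$ is the probability simplex, and $R_W(nP_q)$ is the target loss of the pre-trained model $W$ after fine-tuning on $n$ examples from $P_q$.

The solution of (1) depends on the model. Pan et al. (2024) scaled bilevel reweighting to about 30B parameters and compared the weights across backbones. Llama-3-8B put weight 0.711 on WildChat, whereas Qwen-2-7B put 0.945 on SlimOrca. Yet weights learned on Llama-3-8B did improve Llama-3-70B. They conjectured that the variation comes from the pre-training data, so that no small dataset can be optimal across models. If so, reweighting must be repeated for every new model. This raises a quantitative question:

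> *How much is lost when one dataset has to serve every pre-trained model?*

We answer it for learners that use their data optimally. The task is a random labeling rule, pre-training is arbitrary side information about it, and fine-tuning is Bayesian conditioning. No convexity, dimension bound or parametric form is assumed. For cross-entropy and non-atomic inputs, the answer takes a simple form. If two datasets are sampled with expected input counts $t\mu$ and $t\nu$, and $Q$ is the target distribution, then

$$
\lim_{t\to\infty}\ \sup_{\text{models}}\ \big[R_W(t\mu)-R_W(t\nu)\big]=\log K\cdot\sup\{Q(S):\ \nu(S)>\mu(S)\}. \tag{2}
$$

In words, a dataset can win at most the target mass of a region in which it has more examples, and on some model it wins that much.

The contributions are as follows. They assume Bayes-optimal learners and a common labeling rule with finitely many labels. The lower bounds also need non-atomic inputs and large sample sizes.

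- We prove (2) and its extension to every symmetric loss, including the error rate (Theorem 1).
- We determine the minimax model-agnostic weights and their exact regret, against model-specific weights (Theorem 2) and against model-specific selection of examples (Theorem 3). In the second case the weights solve a convex program that involves no model.
- We identify what "small" means in the conjecture (Theorem 4). For cross-entropy and a target that is a mixture of the sources, weights transfer with a slightly larger budget once $n$ is well above the information distance between the pre-trainings. For smaller $n$ they need not transfer.

## 2 Related Work

| Work | Learners | Result |
|---|---|---|
| Mansour et al. (2021) | One known hypothesis class | Risk bounds for learned weights |
| Thudi et al. (2025) | Bayes predictor, unlimited data | Convexity without covariate shift |
| Dasgupta et al. (2019) | Consistent, unknown class | Oblivious teaching can fail |
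| Avron et al. (2019) | Fourier-constrained regression | Near-optimal universal sampling |
| This paper | All Bayesian learners, $K$ labels | Exact asymptotic minimax regret |

*Table 1: Guarantees for choosing training data.*

### 2.1 Data Reweighting

Existing guarantees mostly concern a single learner. They cover stationarity of the bilevel objective (Pan et al., 2024; Das et al., 2026), statistical selection of weights (Mansour et al., 2021), and convexity in the limit of expressive models (Thudi et al., 2025). Importance resampling (Xie et al., 2023b) is model-agnostic and aims to match the target distribution. Theorem 3 identifies a sense in which this aim is optimal.

Two results are closest to our question. Dasgupta et al. (2019) show that a teacher who knows nothing about the learner's class, and cannot interact with it, may have to present the whole pool. Avron et al. (2019) give one sampling distribution that is nearly optimal for all Fourier-constrained priors. To our knowledge, the exact regret has not been determined for general sources and targets.

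### 2.2 Comparison of Experiments

Comparing information sources uniformly over priors goes back to Blackwell (1953) and Le Cam (1964). Large-sample versions are due to Moscarini and Smith (2002) and Mu et al. (2021). Those results fix how the observations depend on the unknown state. Here only the input distributions and the target are fixed, and the dependence between labels is arbitrary.

Our tools are classical. The upper bounds use the chain-rule argument behind Bayesian learning curves and the pinning lemma (Haussler et al., 1994; Montanari, 2008; Xu and Raginsky, 2022; Jeon and Van Roy, 2022). In particular, inequality (7) below is a form of that known bound. The lower bounds use random codes and soft covering, as in the wiretap channel (Wyner, 1975; Han and Verdú, 1993; Cuff, 2013). The function $\Gamma$ below is a worst-case version of the value of information of Stratonovich (1965). What is new is the formula at which these two arguments meet, and its consequences for reweighting.

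## 3 Methods

### 3.1 Problem Formulation

Inputs lie in a space $\mathcal X$ and labels in $\{1,\dots,K\}$, with $K\ge2$. All spaces are standard Borel and logarithms are natural. We write $\kappa=\log K$ and $\mu(g)=\int g\,d\mu$. The sources $P_1,\dots,P_m$ and the target $Q$ are distributions on $\mathcal X$.

A *task* is a random labeling rule $\theta$, which assigns a label distribution $\theta(\cdot\mid x)$ to each input. *Pre-training* is any random variable $W$ that is jointly distributed with $\theta$. A *model* is such a joint law, and we refer to it by $W$.

For a finite measure $\mu$, a *dataset with intensity $\mu$* has inputs drawn from a Poisson process with mean measure $\mu$, independently of $(\theta,W)$. Each input is labeled independently by $\theta$. Thus $NP_p$ describes a Poisson number of draws from $P_p$, with mean $N$.

A loss enters through its Bayes risk $h(\pi)$, the least expected loss when the label has law $\pi$. For a fresh test example with $X\sim Q$ and $Y\sim\theta(\cdot\mid X)$, the risk after observing $Z$ is

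$$
R_W(Z)=\mathbb E\,h\big(\mathrm{Law}(Y\mid X,W,Z)\big).
$$

We write $R_W(\mu)$ when $Z$ is a dataset with intensity $\mu$.

**Assumption 1.** *Suppose that*

1. *$h$ is continuous, concave, invariant under permutations of the labels, zero at point masses, and not identically zero;*
2. *$Q,P_1,\dots,P_m$ have no atoms.*

Part 1 covers cross-entropy ($h$ is Shannon entropy), the error rate ($h(\pi)=1-\max_y\pi_y$) and the Brier score. Part 2 is needed only for lower bounds. Let $\bar h=h(\text{uniform})$. Then $0\le h\le\bar h$, and by concavity more information never increases the risk.

A model-agnostic dataset has size $Cn$, with $C\ge1$. Its *regret* is its risk minus that of a model-specific competitor of size $n$. We consider two competitors:

- **Reweighting** attains $\mathrm{OPT}_W(n)=\min_{q\in\Lambda}R_W(nP_q)$.
- **Curation** picks any $n$ inputs, one at a time, and obtains their labels. Each choice may depend on $W$, on the earlier examples and on independent randomness.

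### 3.2 Value of Information

The largest reduction in loss that $r$ nats can buy is

$$
\Gamma(r)=\sup\Big\{\mathbb E\,h(\mathrm{Law}(Y\mid V))-\mathbb E\,h(\mathrm{Law}(Y\mid U,V)):\ I(Y;U\mid V)\le r\Big\}.
$$

The supremum runs over all triples $(Y,U,V)$ in which $Y$ is a label. We call the difference in braces the *gain* of the triple, and $I(Y;U\mid V)$ its *information*.

**Lemma 1.** *$\Gamma$ is concave and nondecreasing, with $\Gamma(0)=0$ and $\Gamma(r)=\bar h$ for $r\ge\kappa$. For cross-entropy, $\Gamma(r)=\min\{r,\kappa\}$. For the binary error rate and $r\le\log2$,*

$$
\Gamma(r)=\tfrac12-H_2^{-1}(\log2-r),
$$

*where $H_2$ is the binary entropy on $[0,\frac12]$. This is asymptotic to $\sqrt{r/2}$ as $r\to0$.*

Throughout, $g$ ranges over measurable functions $\mathcal X\to[0,\kappa]$. Define

$$
\Delta(\mu,\nu)=\sup\big\{Q(\Gamma\circ g):\ \mu(g)<\nu(g)\big\},\qquad \sup\emptyset=0. \tag{3}
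$$

Intuitively, $g(x)$ is the information that a label at $x$ carries about a secret. The second dataset collects enough information to recover the secret, and the first does not. Note that $\Delta(t\mu,t\nu)=\Delta(\mu,\nu)$ for $t>0$.

### 3.3 Proposed Weights

Against reweighting, we use a minimizer $p^{\rm rw}$ in

$$
\Delta_{\rm rw}(C)=\min_{p\in\Lambda}\ \max_{i}\ \Delta(CP_p,P_i). \tag{4}
$$

Against curation, the relevant value is

$$
\Delta_{\rm cur}(C)=\sup\big\{Q(\Gamma\circ g):\ P_i(g)\le\kappa/C\ \text{ for all } i\big\}. \tag{5}
$$

Let $f_0,f_1,\dots,f_m$ be densities of $Q,P_1,\dots,P_m$ with respect to a common measure $\omega$. The dual of (5) minimizes the convex function

$$
\Phi(z)=\frac{\kappa}{C}\|z\|_1+\int\sup_{0\le u\le\kappa}\Big[\Gamma(u)f_0-u\sum_{i=1}^m z_if_i\Big]d\omega,\qquad z\in\mathbb R_+^m. \tag{6}
$$

For a minimizer $z$, we take $p^{\rm cur}=z/\|z\|_1$, or any weights if $z=0$.

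For cross-entropy, $\Phi(z)/\kappa=\|z\|_1/C+\int(f_0-\sum_iz_if_i)_+\,d\omega$. Then $\Delta_{\rm cur}(C)/\kappa$ is the power of the best level-$1/C$ test of the sources against the target. The weights $p^{\rm cur}$ are a least favorable prior for that test. Neither choice of weights uses a model or any labels.

### 3.4 Theoretical Results

Assumption 1 holds in all statements. The first theorem compares two arbitrary datasets.

**Theorem 1.** *Let $\mu,\nu$ be finite measures.*

1. *Every model satisfies $R_W(\mu)-R_W(\nu)\le\Delta(\mu,\nu)$.*
2. *If $\mu$ and $\nu$ have no atoms, then $\lim_{t\to\infty}\sup_W\,[R_W(t\mu)-R_W(t\nu)]=\Delta(\mu,\nu)$.*

For cross-entropy this is (2). Indeed, by Lyapunov's convexity theorem, $g/\kappa$ can be replaced by an indicator with the same integrals against $Q,\mu,\nu$.

Next, let $C^*$ be the least $C$ for which some $p$ satisfies $CP_p\ge P_i$ for all $i$. Uniform weights show that $C^*\le m$.

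**Theorem 2.** *Fix $C\ge1$.*

1. *For every $n$ and every model, $R_W(CnP_{p^{\rm rw}})\le\mathrm{OPT}_W(n)+\Delta_{\rm rw}(C)$.*
2. *For every $\delta>0$ and all large $n$, there is a finite family of models that share one task distribution and differ only in pre-training, with the following property. For each $p\in\Lambda$, some member satisfies $R_W(CnP_p)\ge\mathrm{OPT}_W(n)+\Delta_{\rm rw}(C)-\delta$.*
3. *$\Delta_{\rm rw}(C)=0$ if and only if $C\ge C^*$. If the sources are not all equal, then $\Delta_{\rm rw}(1)=\bar h$.*

Part 2 applies even if the designer of $p$ knows the task distribution and the whole family. Since all risks lie in $[0,\bar h]$, a regret of $\bar h$ is total failure. The agnostic dataset leaves the model at chance, while the competitor takes it to zero loss.

**Theorem 3.** *Fix $C\ge1$. Then $\min\Phi=\Delta_{\rm cur}(C)$, and the following hold.*

1. *For every $n$, every model and every curated dataset $Z$ of size $n$, $R_W(CnP_{p^{\rm cur}})\le R_W(Z)+\Delta_{\rm cur}(C)$.*
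2. *For every $\delta>0$ and all large $n$, there are a model and a curated dataset $Z$ of size $n$ with $R_W(CnP_p)\ge R_W(Z)+\Delta_{\rm cur}(C)-\delta$ for all $p\in\Lambda$.*
3. *Suppose $Q=P_{p^Q}$ for some $p^Q\in\Lambda$. Then $\Delta_{\rm cur}(C)=\Gamma(\kappa/C)$, and part 1 holds with the weights $p^Q$. Moreover, for every $\delta>0$ and all large $n$, every set of at most $Cn$ inputs chosen independently of $(\theta,W)$ has regret at least $\Gamma(\kappa/C)-\delta$ against curation on some model.*

In part 3 the inputs may be deterministic or arbitrarily dependent. Deduplication and stratification therefore cannot improve the limiting worst-case regret. For such targets, regret $\epsilon$ costs a size factor of $\kappa/\epsilon$ in cross-entropy. For the binary error rate the factor is asymptotic to $(\log2)/(2\epsilon^2)$.

Finally, consider related models. A family $\{W_a\}$, jointly distributed with one task $\theta$, has *diameter* at most $k$ if $I(\theta;W_a\mid W_b)\le k$ for all $a,b$.

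**Theorem 4.** *Consider cross-entropy, let $Q=P_{p^Q}$, and fix $C>1$.*

1. *Let $b$ be any member of a family of diameter at most $k$. Let $q^b$ solve (1) for $W_b$ at size $(C+1)n/2$, and set*
$$
p=\frac{(C+1)\,q^b+(C-1)\,p^Q}{2C}.
$$
*Then every member satisfies*
$$
R_{W_a}(CnP_p)\le\mathrm{OPT}_{W_a}(n)+\frac{4k}{(C-1)n}.
$$
2. *For every $\alpha,\delta>0$ and all large $n$, there is a family of diameter at most $\alpha n$ in which every $p\in\Lambda$ has regret at least $\min\{1,\alpha/\kappa\}\,\Delta_{\rm rw}(C)-\delta$ against reweighting on some member.*

Take $1<C<C^*$ and let $n\to\infty$ with $k/n$ fixed. The minimax regret over families of diameter $k$ then has order $\min\{1,k/n\}$, with constants depending on $C$, $K$, the sources and the target. The lemmas are proved in Appendix A and the theorems in Appendix B.

## 4 Examples

The following examples are analytic and use cross-entropy.

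### 4.1 Multilingual Training

Take two sources with disjoint supports and $Q=0.6P_1+0.4P_2$, the ratio used in the multilingual experiment of Pan et al. (2024). Write $c_i=Cp_i$ and let $1<C<2$. Solving the two-variable linear program (3) gives

$$
\Delta(CP_p,P_1)=\kappa\Big(1-\frac{0.4(C-1)}{c_2}\Big)\mathbf 1\{c_1<1\},\qquad
\Delta(CP_p,P_2)=\kappa\Big(1-\frac{0.6(C-1)}{c_1}\Big)\mathbf 1\{c_2<1\}.
$$

Minimizing the larger of the two, and using Theorem 2 for $C=1$ and $C\ge2$, gives Table 2.

| Size factor | Minimax weights | Regret against reweighting |
|---|---|---|
| $C=1$ | any | $\kappa$ |
| $1<C\le5/3$ | $(0.6,\ 0.4)$ | $\kappa/C$ |
| $5/3\le C<2$ | $(1/C,\ 1-1/C)$ | $\kappa\,(1.6-0.6C)$ |
| $C\ge2$ | $(0.5,\ 0.5)$ | $0$ |

*Table 2: Matching the target is minimax only for small size factors. The regret jumps to zero at $C^*=2$.*

### 4.2 Missing Facts

The extremal models are built from codes, but against curation plain memorization comes within a factor $e$, at every $n$. Take $g$ feasible in (5). Lyapunov's theorem gives a set $S$ with $Q(S)=Q(g)/\kappa$ and $P_i(S)\le1/C$ for all $i$.

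Cut $S$ into $n$ pieces, each of mass at most $1/(Cn)$ under every source. Give each piece one independent uniform label, and let pre-training reveal all labels outside $S$. Curation picks one input per piece and reaches zero loss. A dataset with intensity $CnP_p$ misses each piece with probability at least $1/e$. Its loss is therefore at least $Q(g)/e$, which can be made arbitrarily close to $\Delta_{\rm cur}(C)/e$.

### 4.3 Scaling Laws

Let $R_\infty$ be the risk when $\theta$ is known. Suppose that $R_W(NQ)-R_\infty\ge aN^{-\gamma}$ for all large $N$, where $0<\gamma<1$. Apply (7) below with $N=(2\kappa n/a)^{1/(1-\gamma)}$. For large $n$, every curated dataset $Z$ of size $n$ then satisfies

$$
R_W(Z)-R_\infty\ \ge\ \frac a2\Big(\frac{2\kappa n}{a}\Big)^{-\gamma/(1-\gamma)}.
$$

So curation can improve the exponent from $\gamma$ to at most $\gamma/(1-\gamma)$. Independent facts with masses proportional to $j^{-1/(1-\gamma)}$, as in Hutter (2021), attain both exponents. Exponential improvements of the kind studied by Sorscher et al. (2022) cannot occur for these learners when $\gamma<1$.

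## 5 Discussion

**When do optimal datasets exist?** For Bayesian learners, the conjecture of Pan et al. (2024) holds in a strong form. At equal size, differences in pre-training alone can make any given weights useless (Theorem 2).

Two further conclusions hold for cross-entropy and targets that are mixtures of the sources. First, "small" should be measured against the information that separates the pre-trainings (Theorem 4). This is consistent with the observed transfer within a model family, although we have not estimated $k$ for real models. Second, model-dependent reweighting has an alternative. Sampling $Cn$ examples from the target comes within $\kappa/C$ of every curated dataset of size $n$, however large the model is (Theorem 3).

## 6 Conclusion

For Bayes-optimal learners with a common finite-label rule, one variational formula bounds the advantage of any Poisson-sampled mixture over any other. The bound is attained for large samples with non-atomic inputs. It yields the minimax model-agnostic weights and their regret. For cross-entropy and targets that are mixtures of the sources, the same arguments give the sample size at which weights begin to transfer.

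## Limitations

The upper bounds concern Bayes-optimal learners and average over the task. Such learners are never harmed by extra data, whereas gradient-based fine-tuning can be. We make no claim about that case and report no experiments.

The exact lower bounds are asymptotic. They use pre-training information that is a random codebook, and their competitors need not be computationally efficient. Typical models may show much smaller regret.

The competitors do not inspect labels before selecting an example. Lemma 2 also bounds label-aware selection, through the information that it carries, but we do not claim exact constants there. Estimating the densities in (4) and (6) is not studied.

## Ethical Considerations

This work is theoretical and uses no data. Its guarantees concern average target loss and do not protect groups of small target mass.

## References

- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. 2019. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*.
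- D. Blackwell. 1953. Equivalent comparisons of experiments. *Ann. Math. Statist.*
- P. Cuff. 2013. Distributed channel synthesis. *IEEE Trans. Inf. Theory*.
- R. Das, N. Patel, M. Razaviyayn, V. Mirrokni. 2026. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510.
- S. Dasgupta, D. Hsu, S. Poulis, X. Zhu. 2019. Teaching a black-box learner. *ICML*.
- T. S. Han, S. Verdú. 1993. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
- D. Haussler, M. Kearns, R. Schapire. 1994. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*.
- M. Hutter. 2021. Learning curve theory. arXiv:2102.04074.
- H. J. Jeon, B. Van Roy. 2022. An information-theoretic framework for deep learning. *NeurIPS*.
- L. Le Cam. 1964. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*
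- Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, K. Wu. 2021. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*.
- S. Mindermann et al. 2022. Prioritized training on points that are learnable, worth learning, and not yet learnt. *ICML*.
- A. Montanari. 2008. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- G. Moscarini, L. Smith. 2002. The law of large demand for information. *Econometrica*.
- X. Mu, L. Pomatto, P. Strack, O. Tamuz. 2021. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*.
- R. Pan et al. 2024. ScaleBiO: Scalable bilevel optimization for LLM data reweighting. arXiv:2406.19976.
- B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, A. Morcos. 2022. Beyond neural scaling laws: Beating power law scaling via data pruning. *NeurIPS*.
- R. L. Stratonovich. 1965. On value of information. *Izv. Akad. Nauk SSSR, Tekh. Kibernetika*.
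- A. Thudi, E. Rovers, Y. Ruan, T. Thrush, C. J. Maddison. 2025. MixMin: Finding data mixtures via convex minimization. *ICML*.
- A. D. Wyner. 1975. The wire-tap channel. *Bell Syst. Tech. J.*
- M. Xia, S. Malladi, S. Gururangan, S. Arora, D. Chen. 2024. LESS: Selecting influential data for targeted instruction tuning. *ICML*.
- S. M. Xie et al. 2023a. DoReMi: Optimizing data mixtures speeds up language model pretraining. *NeurIPS*.
- S. M. Xie, S. Santurkar, T. Ma, P. Liang. 2023b. Data selection for language models via importance resampling. *NeurIPS*.
- A. Xu, M. Raginsky. 2022. Minimum excess risk in Bayesian learning. *IEEE Trans. Inf. Theory*.

## A Important Lemmas

**Proof of Lemma 1.** Monotonicity is immediate. Choosing between two triples at random, and including the choice in $V$, averages both gain and information. Hence $\Gamma$ is concave. Zero information leaves the posterior unchanged, so $\Gamma(0)=0$. Every gain is at most $\bar h$. This value is attained at information $\kappa$ by uniform $Y$, $U=Y$ and constant $V$.

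For cross-entropy, gain equals information. The value $r\in[0,\kappa]$ is attained by the *erasure triple*: $Y$ is uniform, $U=Y$, and $V$ is an erasure symbol with probability $r/\kappa$ and equals $Y$ otherwise.

For the binary error rate, condition on $V=v$. Let $e$ be the Bayes error, and let $e-d_v$ be its mean after $U$ is also observed. Concavity of $H_2$, used twice, gives

$$
I(Y;U\mid V=v)\ \ge\ H_2(e)-H_2(e-d_v)\ \ge\ \log2-H_2(\tfrac12-d_v).
$$

The right side is convex and increasing in $d_v$, so averaging over $v$ gives the upper bound on $\Gamma$. A binary symmetric channel with uniform input attains it. ∎

The next lemma gives all the upper bounds.

**Lemma 2.** *Let $Z$ be jointly distributed with $(\theta,W)$, and let $\lambda$ be a finite measure. There is $g:\mathcal X\to[0,\kappa]$ with*

$$
\lambda(g)\le I(\theta;Z\mid W)\qquad\text{and}\qquad R_W(\lambda)-R_W(Z)\le Q(\Gamma\circ g).
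$$

*Proof.* If $\lambda=0$, take $g\equiv\kappa$. Otherwise write $\lambda=NP$ with $P$ a probability measure. Draw an infinite sequence of fresh examples with i.i.d. inputs from $P$, and let $D_j$ be the first $j$ of them. Given $\theta$, this sequence is independent of $(W,Z)$.

For a fresh label $Y_x$ at $x$, put $g_j(x)=I(Y_x;Z\mid W,D_j)\in[0,\kappa]$. The chain rule and data processing give, for every $\ell$,

$$
\sum_{j<\ell}P(g_j)=I(D_\ell;Z\mid W)\le I(\theta;Z\mid W).
$$

Apply the definition of $\Gamma$ at each $x$, with $U=Z$ and $V=(W,D_j)$. This gives

$$
R_W(D_j)\le R_W(D_j,Z)+Q(\Gamma\circ g_j)\le R_W(Z)+Q(\Gamma\circ g_j).
$$

Now set

$$
a_j=\int_0^1e^{-sN}\frac{(sN)^j}{j!}\,ds\le\frac1N .
$$

These numbers form the law of a Poisson variable with mean $sN$, where $s$ is uniform on $[0,1]$. This law is stochastically smaller than the Poisson law with mean $N$. Since $R_W(D_j)$ is nonincreasing in $j$, we get $R_W(\lambda)\le\sum_ja_jR_W(D_j)$.

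Take $g=\sum_ja_jg_j$. Then $\lambda(g)\le\sum_jP(g_j)\le I(\theta;Z\mid W)$. The bound on the risk follows from concavity of $\Gamma$. ∎

For an integer $N$, taking $a_j=1/N$ for $j<N$ proves the same statement for exactly $N$ i.i.d. examples. For cross-entropy and $\lambda=NQ$, the lemma reads

$$
R_W(NQ)\le R_W(Z)+\frac{I(\theta;Z\mid W)}{N}. \tag{7}
$$

A curated dataset of size $n$ has $I(\theta;Z\mid W)\le n\kappa$. This follows from the chain rule: given $W$ and the past, each input is independent of $\theta$, and each label has entropy at most $\kappa$.

For the lower bounds, a *profile* is a finite measurable partition of $\mathcal X$, together with a finitely valued triple $(Y,U,V)$ for each part, in which $Y$ is uniform. For the triple at $x$, write

$$
\iota(x)=I(Y;U\mid V),\qquad h_0(x)=\mathbb E\,h(\mathrm{Law}(Y\mid V)),\qquad h_1(x)=\mathbb E\,h(\mathrm{Law}(Y\mid U,V)).
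$$

**Lemma 3.** *For every $g$, every measurable set $A$ and every $\eta>0$, there is a profile with $\iota=\kappa$ on $A$, $\iota\le g+\eta$ outside $A$, and $h_0-h_1\ge\Gamma\circ g-\eta$ everywhere.*

*Proof.* On $A$, use uniform $Y$, $U=Y$ and constant $V$. Outside $A$, round $g$ up to a multiple of $\eta/2$. For each resulting value $r$, choose a triple with information at most $r$ and gain at least $\Gamma(r)-\eta/2$.

Along refining finite quantizations of $U$ and $V$, the posteriors converge by martingale convergence. Since $h$ and Shannon entropy are continuous, some finite quantization changes gain and information by at most $\eta/2$.

Finally, draw an independent uniform permutation $\sigma$ of the labels and pass to $(\sigma Y,U,(V,\sigma))$. The label is now uniform. By symmetry of $h$, gain and information are unchanged. ∎

A *design* is a random finite list of inputs $X_1,\dots,X_L$ that is independent of $(\theta,W)$. Its *score* is $\Sigma=\sum_{j\le L}\iota(X_j)$.

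**Lemma 4.** *Fix a profile, numbers $0<r_1<r<r_2$, and $\beta<\infty$. There are numbers $\epsilon_t\to0$ with the following property. Take any finite partition into cells that refines the profile and whose cells have $Q$-mass at most $t^{-3}$. Let $\theta$ assign an independent uniform label to each cell. Then there is a pre-training $W$ such that, for every design with $\mathbb EL\le\beta t$, the labeled dataset $D$ satisfies:*

1. $R_W(D)\ge Q(h_0)-\bar h\Pr[\Sigma>tr_1]-\epsilon_t$;
2. $R_W(D)\le Q(h_1)+\bar h\Pr[\Sigma<tr_2\text{ or two inputs share a cell}]+\epsilon_t$.

*If $U=Y$ in every triple, then also $H(\theta\mid W)\le\log\lceil e^{tr}\rceil$.*

*Proof.* **Construction.** Let $\pi_c$ be the law of the triple attached to cell $c$, and let $M=\lceil e^{tr}\rceil$. Independently for each cell, draw $V_c$ from $\pi_c$. Then draw $U_c^1,\dots,U_c^M$ independently from $\pi_c(\cdot\mid V_c)$. Draw an index $J$ uniformly from $\{1,\dots,M\}$. Finally, draw the labels $\theta_c\sim\pi_c(\cdot\mid U_c^J,V_c)$ independently across cells. Let $W$ consist of all the $V_c$ and $U_c^j$.

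The triples $(\theta_c,U_c^J,V_c)$ are independent with laws $\pi_c$, so $\theta$ has the required distribution. If $U=Y$, then $W$ and $J$ determine $\theta$, which gives the entropy bound.

**Preliminaries.** The test input falls in a cell occupied by the design with probability at most $\beta t^{-2}$. Also, $L>t^{3/2}$ with probability at most $\beta t^{-1/2}$. Discard both events and condition on all inputs, including the test input. Every $o(1)$ below is uniform in these inputs and in the partition.

For a set $B$ of cells and labels $y=(y_c)_{c\in B}$, put

$$
S_j(y)=\sum_{c\in B}\log\frac{\pi_c(y_c\mid U_c^j,V_c)}{\pi_c(y_c\mid V_c)},\qquad S=S_J(\theta_B).
$$

The variable $S$ is a sum of independent terms, which are bounded by a constant depending only on the profile. Its mean is the sum of $\iota$ over the cells of $B$. We will have $|B|\le t^{3/2}+1$. By Chebyshev's inequality, $S$ then deviates from its mean by a fixed multiple of $t$ with probability $O(t^{-1/2})$.

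**Part 1.** Suppose $\Sigma\le tr_1$. Let $B$ consist of the occupied cells and the test cell, and let $\tau=t(r_1+r)/2$. Then $\mathbb ES\le tr_1+\kappa$, so $\Pr[S>\tau]=o(1)$.

Given $W$, let $\mathbb P'$ be the law of $\theta_B$, and let $\mathbb P^0=\bigotimes_{c\in B}\pi_c(\cdot\mid V_c)$ be the product of the label laws. The likelihood ratio is

$$
\frac{d\mathbb P'}{d\mathbb P^0}(y)=\frac1M\sum_{j=1}^Me^{S_j(y)}.
$$

Draw $y\sim\mathbb P^0$, independently of the $U^j$ given $V$. Conditionally on $(V,y)$, the summands are i.i.d. with mean one. Split each summand according to whether $S_j\le\tau$. The average of the lower parts has conditional variance at most $e^\tau/M$. The average of the upper parts has expectation $\Pr[S>\tau]$, by a change of measure. Therefore

$$
2\,\mathbb E\,\mathrm{TV}(\mathbb P',\mathbb P^0)\le\sqrt{e^\tau/M}+2\Pr[S>\tau]=o(1).
$$

Let $c_*$ be the test cell. Under $\mathbb P^0$, its label is independent of the observed labels and has law $\pi_{c_*}(\cdot\mid V_{c_*})$. By the triangle inequality, its posterior under $\mathbb P'$ is within expected total variation $2\,\mathrm{TV}(\mathbb P',\mathbb P^0)$ of that law. Since $h$ is uniformly continuous, the conditional risk is $h_0(X)+o(1)$. Averaging over the inputs proves part 1.

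**Part 2.** Suppose that $\Sigma\ge tr_2$ and that the inputs lie in distinct cells. Let $B$ be the set of occupied cells, and let $\tau=t(r+r_2)/2$. Then $\Pr[S<\tau]=o(1)$.

For $j\ne J$, the sequence $U^j$ is independent of $\theta$ given $V$. Hence $\mathbb Ee^{S_j(\theta_B)}=1$ and $\Pr[S_j(\theta_B)\ge\tau]\le e^{-\tau}$. The rule that outputs the unique $j$ with $S_j(\theta_B)\ge\tau$ therefore recovers $J$, except with probability

$$
\xi\le\Pr[S<\tau]+Me^{-\tau}=o(1).
$$

Let $w_j$ be the posterior probability that $J=j$. Then

$$
\mathbb Ew_J=\mathbb E\sum_jw_j^2\ge\big(\mathbb E\max_jw_j\big)^2\ge(1-\xi)^2 .
$$

The posterior of the test label is $\sum_jw_j\,\pi_{c_*}(\cdot\mid U_{c_*}^j,V_{c_*})$. It is within total variation $1-w_J$ of $\pi_{c_*}(\cdot\mid U_{c_*}^J,V_{c_*})$. So the conditional risk is $h_1(X)+o(1)$, and averaging proves part 2. ∎

## B Proofs of Theorems 1–4

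### B.1 Proof of Theorem 1

**Part 1.** If $\nu\le\mu$, a dataset with intensity $\mu$ can be generated so as to contain one with intensity $\nu$. Then $R_W(\mu)\le R_W(\nu)$.

Otherwise, let $\lambda=(\mu-\nu)_+$ and $\rho=(\nu-\mu)_+\ne0$. Choose a set $A$ that carries $\rho$ and has $\lambda(A)=0$. Generate three datasets, independently given $\theta$, with intensities $\mu\wedge\nu$, $\lambda$ and $\rho$. Call the first $D^0$ and the last $Z$, and put $W'=(W,D^0)$.

By superposition of Poisson processes,

$$
R_W(\mu)=R_{W'}(\lambda),\qquad R_W(\nu)=R_{W'}(Z).
$$

Knowing which component an example came from does not change the posterior, because the assignment is independent of $(\theta,W)$ given the pooled data.

The inputs of $Z$ are independent of $(\theta,W')$, and their expected number is $\rho(\mathcal X)$. Hence $I(\theta;Z\mid W')\le\kappa\rho(\mathcal X)$. Lemma 2 gives $g$ with

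$$
\lambda(g)\le\kappa\rho(\mathcal X),\qquad R_W(\mu)-R_W(\nu)\le Q(\Gamma\circ g).
$$

Raise $g$ to $\kappa$ on $A$. Both inequalities remain true, and now $\mu(g)-\nu(g)=\lambda(g)-\kappa\rho(\mathcal X)\le0$.

For $0<\epsilon<1$, the function $(1-\epsilon)g+\epsilon\kappa\mathbf 1_A$ satisfies the strict inequality in (3). By concavity its value is at least $(1-\epsilon)Q(\Gamma\circ g)$. Letting $\epsilon\to0$ proves part 1.

The last step also shows that, whenever $\nu\not\le\mu$,

$$
\Delta(\mu,\nu)=\sup\{Q(\Gamma\circ g):\ \mu(g)\le\nu(g)\}. \tag{8}
$$

**Part 2.** Part 1 bounds the supremum by $\Delta(\mu,\nu)$ for every $t$. If $\Delta(\mu,\nu)=0$, the model $W=\theta$ attains it.

Otherwise, fix $g$ with $\mu(g)<\nu(g)$. Apply Lemma 3 with the set $A$ above. On $A$ we have $\iota\ge g$ and $\mu\le\nu$. Outside $A$ we have $\iota\le g+\eta$ and $\mu\ge\nu$. Thus, for small $\eta$,

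$$
\mu(\iota)-\nu(\iota)\le\mu(g)-\nu(g)+\eta\,\mu(\mathcal X)<0 .
$$

Choose $\mu(\iota)<r_1<r<r_2<\nu(\iota)$. Since there are no atoms, we can choose cells of mass at most $t^{-3}$ under $Q+\mu+\nu$.

Under the intensities $t\mu$ and $t\nu$, the scores have means $t\mu(\iota)$ and $t\nu(\iota)$, and variances $O(t)$. The expected number of pairs of inputs that share a cell is $O(1/t)$. So the probabilities in parts 1 and 2 of Lemma 4 tend to zero for $t\mu$ and $t\nu$, respectively. Therefore

$$
R_W(t\mu)-R_W(t\nu)\ge Q(h_0-h_1)-o(1)\ge Q(\Gamma\circ g)-\eta-o(1).
$$

Let $\eta\to0$ and take the supremum over $g$. ∎

### B.2 Proof of Theorem 2

For fixed $g$ and $i$, the condition $CP_p(g)<P_i(g)$ is open in $p$. Hence $\max_i\Delta(CP_p,P_i)$ is lower semicontinuous, and the minimum in (4) is attained.

**Part 1.** If $CP_p(g)<P_q(g)$, then $CP_p(g)<P_i(g)$ for some $i$. So $\Delta(CP_p,P_q)\le\max_i\Delta(CP_p,P_i)$ for every $q$. Now apply part 1 of Theorem 1.

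**Part 2.** If $\Delta_{\rm rw}(C)=0$, take $W=\theta$. Otherwise we may assume $\delta<\Delta_{\rm rw}(C)$. For each $p$, the construction in Section B.1 gives an index $i$, a profile and numbers such that

$$
CP_p(\iota)<r_0<r_1<r<r_2<P_i(\iota),\qquad Q(h_0-h_1)\ge\Delta_{\rm rw}(C)-\delta/2 .
$$

The set $\{p':CP_{p'}(\iota)<r_0\}$ is an open neighborhood of $p$. Finitely many of these neighborhoods cover $\Lambda$.

Take one partition that refines all the corresponding profiles, with cells of mass at most $n^{-3}$ under $Q+\sum_iP_i$. Lemma 4 with $t=n$ gives one pre-training for each profile, and all of them have the same task distribution. Draw them independently given $\theta$.

For $p'$ in a given neighborhood, the score under $CnP_{p'}$ has mean below $nr_0$ and variance at most $Cn\kappa^2$. The corresponding model therefore satisfies $R_W(CnP_{p'})\ge Q(h_0)-o(1)$, uniformly in $p'$. It also satisfies $\mathrm{OPT}_W(n)\le R_W(nP_i)\le Q(h_1)+o(1)$. This proves part 2.

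**Part 3.** If $C\ge C^*$, some $p$ makes all the feasible sets in (3) empty, so $\Delta_{\rm rw}(C)=0$.

If $C<C^*$, every $p$ has an index $i$ with $P_i\not\le CP_p$. Choose $A$ with $P_i(A)>CP_p(A)$. Then $g=\kappa\mathbf 1_A+\epsilon\mathbf 1_{A^c}$ is feasible for small $\epsilon>0$. Its value is at least $\Gamma(\epsilon)\ge\bar h\epsilon/\kappa>0$. Since the minimum over $p$ is attained, $\Delta_{\rm rw}(C)>0$.

Finally, let $C=1$ and suppose the sources are not all equal. Every $p$ has an index $i$ with $P_i\ne P_p$, and hence $P_i\not\le P_p$. Taking $g\equiv\kappa$ in (8) gives the value $\bar h$. ∎

### B.3 Proof of Theorem 3

Problem (5) maximizes a concave function under $m$ linear constraints, which $g=0$ satisfies strictly. Maximizing its Lagrangian pointwise in $g$ gives (6). Lagrange duality under Slater's condition shows that $\Phi$ attains its minimum and that $\min\Phi=\Delta_{\rm cur}(C)$.

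**Part 1.** Let $z$ minimize $\Phi$, and let $p=p^{\rm cur}$. Lemma 2 with $\lambda=CnP_p$ gives $g$ with $P_p(g)\le\kappa/C$ and

$$
R_W(CnP_p)-R_W(Z)\le Q(\Gamma\circ g)\le Q(\Gamma\circ g)+\|z\|_1\big(\kappa/C-P_p(g)\big)\le\Phi(z).
$$

**Part 2.** Take $g$ feasible in (5), and let $\zeta\in(0,1)$. Since there are no atoms, there is a set $A$ with $P_1(A)>0$ and $P_i(A)\le\zeta/(3C)$ for all $i$. Apply Lemma 3 to $(1-\zeta)g$ and $A$, with $\eta\le\zeta\kappa/(3C)$. For every $p$,

$$
CP_p(\iota)\le(1-\zeta)\kappa+\zeta\kappa/3+\zeta\kappa/3=(1-\zeta/3)\kappa .
$$

Choose $(1-\zeta/3)\kappa<r_1<r<r_2<\kappa$. Take cells of mass at most $n^{-3}$ under $Q+\sum_iP_i$, and apply Lemma 4 with $t=n$.

Let the competitor draw $n$ inputs from $P_1(\cdot\mid A)$. Its score is $n\kappa$, and its inputs lie in distinct cells with probability $1-o(1)$. Under $CnP_p$, the score exceeds $nr_1$ with probability $o(1)$, uniformly in $p$. So the regret of every $p$ is at least

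$$
Q(h_0-h_1)-o(1)\ge(1-\zeta)\,Q(\Gamma\circ g)-\eta-o(1).
$$

Taking $g$ nearly optimal and $\zeta$ small proves part 2.

**Part 3.** If $Q(g)\le\kappa/C$, Jensen's inequality gives $Q(\Gamma\circ g)\le\Gamma(\kappa/C)$. With Lemma 2, this bounds the regret of $p^Q$. Every $g$ feasible in (5) has $Q(g)\le\kappa/C$, and the constant $g\equiv\kappa/C$ is feasible. Hence $\Delta_{\rm cur}(C)=\Gamma(\kappa/C)$.

For the lower bound, fix $\zeta\in(0,1)$ and $\eta\le\zeta\kappa/(3C)$. Fix $\ell\ge3C/\zeta^2$ disjoint sets $A_1,\dots,A_\ell$ of positive $Q$-mass. For each of them, apply Lemma 3 to the constant function $(1-\zeta)\kappa/C$. Then apply Lemma 4 with $t=n$ and with $r_1,r,r_2$ as in part 2.

Given a design with at most $Cn$ inputs, some $A_j$ contains at most $Cn/\ell$ of them in expectation. By Markov's inequality, it contains at most $\zeta n/3$ of them with probability at least $1-\zeta$. On that event, the score for the $j$th profile is at most

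$$
Cn\big((1-\zeta)\kappa/C+\eta\big)+\zeta n\kappa/3\le(1-\zeta/3)\,n\kappa<nr_1 .
$$

The competitor draws $n$ inputs from $Q(\cdot\mid A_j)$. By Lemma 4, the regret on the $j$th model is at least $(1-\zeta)\Gamma(\kappa/C)-\eta-\bar h\zeta-o(1)$, uniformly over designs. Taking $\zeta$ small finishes the proof. ∎

### B.4 Proof of Theorem 4

**Part 1.** Let $D$ be a dataset with any intensity $\mu$. It is independent of $(W_a,W_b)$ given $\theta$. The chain rule therefore gives

$$
I(\theta;W_b\mid W_a,D)=I(\theta;W_b\mid W_a)-I(D;W_b\mid W_a)\le k .
$$

Apply (7) with pre-training $(W_a,D)$ and $Z=W_b$, and then discard $W_a$ on the right-hand side. For all members $a,b$ and all $s>0$,

$$
R_{W_a}(\mu+sQ)\le R_{W_b}(\mu)+k/s. \tag{9}
$$

Set $s=(C-1)n/2$, so that $CnP_p=(n+s)P_{q^b}+sQ$. For every $q\in\Lambda$,

$$
\begin{aligned}
R_{W_a}(CnP_p)
&\le R_{W_b}\big((n+s)P_{q^b}\big)+k/s\\
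&\le R_{W_b}(nP_q+sQ)+k/s\\
&\le R_{W_a}(nP_q)+2k/s .
\end{aligned}
$$

The first and third steps use (9). The second uses optimality of $q^b$, because $nP_q+sQ$ is a mixture of the sources of total size $n+s$. Since $2k/s=4k/((C-1)n)$, part 1 follows.

**Part 2.** As before, we may assume $\Delta_{\rm rw}(C)>0$. Put $\phi=\min\{1,\alpha/\kappa\}$. For each $p$, choose $i$ and $g$ with $CP_p(g)<P_i(g)$ and $Q(g)\ge\Delta_{\rm rw}(C)-\delta/2$. By uniform approximation, we can take $g$ to have finitely many values.

Use the profile of erasure triples with $\iota=h_0-h_1=\phi g$. It satisfies $CP_p(\iota)<P_i(\iota)$. The covering argument of Section B.2 then gives a finite family in which every choice of weights has regret at least $\phi\,\Delta_{\rm rw}(C)-\delta$ on some member.

Each member uses a rate $r<P_i(\iota)\le\phi\kappa\le\alpha$, and each of its triples has $U=Y$. By Lemma 4, for all large $n$,

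$$
I(\theta;W_b\mid W_a)\le H(\theta\mid W_a)\le\log\lceil e^{nr}\rceil\le\alpha n ,
$$

where $r$ is the rate of member $a$. So the family has diameter at most $\alpha n$. ∎
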